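# First-Order Optimal Coded Caching at the Edge When Each User Misses at Most One Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satellite holding $N$ files serves $K$ cache-aided relays over a broadcast backhaul link, and an arbitrary number of users place independent random requests. We study the minimum average backhaul load $\mathsf L^*$ over all caching schemes, including coded and nonlinear ones, when every user is connected to at least $K-1$ relays. For two relays this condition is no restriction. For arbitrary cache sizes and an arbitrary file popularity in each coverage zone, we give a linear program with $O(KN)$ variables whose value $\Lambda$ satisfies $\Lambda-\frac12\sqrt\Lambda\le\mathsf L^*\le\Lambda+\sqrt{(K+1)\Lambda}$. For two relays and equiprobable files, we determine $\mathsf L^*$ exactly for all cache sizes and all numbers of users.

## I. Introduction

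Relays at the edge of a satellite network can store content while the network is idle (*placement phase*) and use it to relieve the backhaul when requests arrive (*delivery phase*). Each relay serves many users, coverage areas overlap, and some files are far more popular than others.

Overlapping coverage can be exploited by storing maximum distance separable (MDS) coded fragments of each file [2], [3]. A broadcast link can be exploited by the coded multicasting of Maddah-Ali and Niesen [4]. Recayte [1] compared the two ideas in a network with two relays and any number of users, some of them connected to both relays. Through a balls into bins (BiB) analysis, she computed the average load of an edge coded caching (ECC) scheme for equiprobable files and showed that it improves on the MDS scheme. Zipf popularities were treated by simulation. That work contains no lower bound, so it leaves open how small the load can be and what the relays should store.

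With unrestricted placement, exact results for two caches are available when each cache serves one request. They cover the worst case [5], [7], equiprobable files [6], and libraries of two files [8]. Under uncoded placement, exact results are known for nonuniform popularities with two users or two files [9], [10], for shared caches [11], and for $K$ users that each miss one of $K$ caches [12]. Arbitrary popularities and multiple requests have been studied up to constant factors [13]–[15], and coded placement for shared caches was proposed in [16]. The single-letter results of [17] concern a different model, in which a new request is drawn for every source symbol.

The present work determines the optimum with many users per relay and no restriction on the placement. We allow $K\ge2$ relays, provided that each user misses at most one of them. Requests are independent, and users connected to the same relays share a popularity distribution.

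- For arbitrary popularities, cache sizes and numbers of users, the optimal load lies between $\Lambda-\frac12\sqrt\Lambda$ and $\Lambda+\sqrt{(K+1)\Lambda}$, where $\Lambda$ is the value of an explicit linear program (**Theorem 1**). The ratio of the two bounds tends to one as $\Lambda/K$ grows.
- For two relays and equiprobable files, which is the setting analyzed in [1], a second linear program gives the optimal load exactly (**Theorem 2**).
- For two symmetric relays and equiprobable files, we obtain a necessary and sufficient condition for ECC to be optimal. In the general model, coding across files saves at most a factor of two to first order (Section V).

Our scheme combines the MDS placement of [2], [3] and the XOR delivery of [4] with parities computed across files. Such parities appear for single requests in [4] and [7]. The lower bounds start from a standard entropy inequality, see [6], [18]. The main new step is to minimize that inequality over all placements (Proposition 1). For this we use the multilinear extension of a submodular function [20] and the negative dependence of BiB [19].

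#### Notation

We write $[n]=\{1,\dots,n\}$, $(x)^+=\max(0,x)$ and $-k=[K]\setminus\{k\}$. For a vector $y$ and a set $\mathcal S$, we put $y(\mathcal S)=\sum_{i\in\mathcal S}y_i$. Vector inequalities hold entrywise. A set used as a subscript denotes a tuple, as in $f_{\mathcal S}=(f_i)_{i\in\mathcal S}$. Sizes and entropies are measured in files.

## II. System Model

A satellite S stores $N$ independent, uniformly distributed files $f_1,\dots,f_N$ of equal length. It reaches relays $\mathrm R_1,\dots,\mathrm R_K$, $K\ge2$, over an error-free broadcast link. Relay $\mathrm R_k$ caches an arbitrary function $Z_k$ of the library, of size at most $M_k$. We write $Z=Z_{[K]}$.

The users lie in $K+1$ zones. The $u_0$ users of zone $0$ are connected to all relays. For $k\in[K]$, the $u_k$ users of zone $k$ are connected to all relays *except* $\mathrm R_k$. For $K=2$ this is the network of [1].

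A user in zone $k$ requests file $i$ with probability $p_{k,i}$, independently of the other users and of the library. Let $\mathcal D_k$ be the set of files requested in zone $k$, and let $\mathcal D=\bigcup_{k=0}^K\mathcal D_k$. We put

$$b_{k,i}=\Pr\{i\in\mathcal D_k\}=1-(1-p_{k,i})^{u_k},\qquad d_i=\Pr\{i\in\mathcal D\}=1-\prod_{k=0}^K(1-b_{k,i}).$$

The requests are revealed to all nodes after the placement. S then broadcasts a message $X$ whose length $L$ depends on the requests. Each user must recover its file without error from $X$ and the caches to which it is connected. Only the backhaul traffic is counted. The *optimal load* $\mathsf L^*$ is the infimum of $\mathsf L=\mathbb E[L]$ over all file lengths and all schemes.

### MDS and ECC Schemes

Let $K=2$ and $M_1=M_2=\mu N$. Write $J=|\mathcal D|$, $J_k=|\mathcal D_k|$, $J_{\max}=\max(J_1,J_2)$ and $I=|\mathcal D_1\cup\mathcal D_2|$. The loads derived in [1] for equiprobable files are

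$$\mathsf L^{\rm MDS}=\mathbb E\big[(1-\mu)I+(1-2\mu)^+(J-I)\big],\qquad \mathsf L^{\rm ECC}=\mathsf L^{\rm MDS}-\min(\mu,1-\mu)\,\mathbb E[I-J_{\max}].\tag{1}$$

Both schemes store each file separately. The following example shows that this can be wasteful.

**Example 1.** Let $K=2$, $N=3$, $M_1=M_2=1$ and $u_1=u_2=1$. Split each file into halves $f_i^{(1)},f_i^{(2)}$, and let $\mathrm R_k$ store $f_1^{(k)}\oplus f_2^{(k)}$ and $f_2^{(k)}\oplus f_3^{(k)}$. If the user of zone $k$ requests file $i_k$, then S sends $f_{i_1}^{(1)}$ and $f_{i_2}^{(2)}$. Now $\mathrm R_k$ can compute the $k$-th half of every file. Both single-relay users are served, and so is any number of users in zone $0$.

The load is $1$. For equiprobable files, (1) gives $\mathsf L^{\rm ECC}=\frac43-(\frac23)^{u_0+2}$, which exceeds $1$ whenever $u_0\ge1$.

### Layered Parity Scheme

We now generalize the example. The library is partitioned into *layers*. A layer contains one segment of each file and is described by its vector of segment sizes. There are three kinds.

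- The *uncached layer* $v$ is stored nowhere.
- In the *shared layer* $z$, the segment of file $i$ is MDS encoded. Relay $\mathrm R_k$ stores an amount $s_{k,i}$ of its coded symbols, distinct from those of the other relays. We require $\sum_{j\ne k}s_{j,i}\ge z_i$ for all $k$, so every user can decode this layer without help.
- A *private layer* $(y,r)$ of $\mathrm R_k$ has a *deficit* $r\in[0,y([N])]$. All its segments are encoded jointly with a systematic MDS code, and $\mathrm R_k$ stores parity symbols of total size $y([N])-r$. If $r=0$, it simply stores the segments.

Let $\mathcal P_k$ be the collection of private layers of $\mathrm R_k$. The delivery has two stages.

First, for each $(y,r)\in\mathcal P_k$, S sends uncoded symbols of the requested segments, of total size $\min\{y(\mathcal D),r\}$. It starts with the files in $\mathcal D_k$. Either all requested segments have then been sent, or $\mathrm R_k$ can decode the whole layer by the MDS property. In both cases, every user connected to $\mathrm R_k$ obtains its segment. Zone $k$ still lacks an amount $(y(\mathcal D_k)-r)^+$, which $\mathrm R_k$ knows.

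Second, let $Y_k$ be the concatenation of these missing symbols over all layers in $\mathcal P_k$. S sends $Y_1\oplus\dots\oplus Y_K$, padding with zeros. A user of zone $k$ obtains $Y_j$ from $\mathrm R_j$ for every $j\neq k$, and so recovers $Y_k$. The resulting load is

$$L=v(\mathcal D)+\sum_{k=1}^K\sum_{(y,r)\in\mathcal P_k}\min\{y(\mathcal D),r\}+\max_{k\in[K]}\sum_{(y,r)\in\mathcal P_k}\big(y(\mathcal D_k)-r\big)^+.\tag{2}$$

Rational sizes are realized by Reed–Solomon codes over a large field of characteristic two. Real sizes are limits of rational ones that use no more memory, and (2) is continuous. Hence the mean of (2) is an upper bound on $\mathsf L^*$ whenever the layers fit in the caches.

## III. Balls into Bins and the Entropy of the Caches

Fix an arbitrary scheme with average load $\mathsf L$. In this section we bound $\mathsf L$ by quantities that depend only on the placement and on the probabilities $b_{k,i}$ and $d_i$. Entropies are always computed for fixed requests.

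For every $k\in[K]$, decodability in zone $k$ gives
$$L\ge H(X|Z_{-k})=H(f_{\mathcal D_k}|Z_{-k})+H(X|Z_{-k},f_{\mathcal D_k}).$$
The last term is at least $H(X|Z,f_{\mathcal D_k})\ge H(f_{\mathcal D}|Z,f_{\mathcal D_k})$. Therefore

$$L\ \ge\ H(f_{\mathcal D_k}|Z_{-k})-H(f_{\mathcal D_k}|Z)+H(f_{\mathcal D}|Z)\ \ge\ H(f_{\mathcal D}|Z).\tag{3}$$

As in [1], view files as bins and requests as balls. The occupancies of different bins are dependent. The next lemma controls the effect of making them independent. Parts (a) and (b) are standard consequences of negative dependence [19].

**Lemma 1.** *Let $\mathcal S\subseteq[N]$ be the set of bins occupied by $u$ independent balls. Let $\tilde{\mathcal S}$ contain each $i$ independently with probability $\Pr\{i\in\mathcal S\}$. Let $g(\mathcal S)=H(f_{\mathcal S}|Z_{\mathcal B})$ for some $\mathcal B\subseteq[K]$. Then:*

*(a) $\operatorname{Var}y(\mathcal S)\le\mathbb E\,y(\mathcal S)$ for all $y\in[0,1]^N$;*

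*(b) $\mathbb E\,g(\tilde{\mathcal S})\le\mathbb E\,g(\mathcal S)$;*

*(c) if the balls are identically distributed, $\mathbb E\,g(\tilde{\mathcal S})\ge\mathbb E\,g(\mathcal S)-\frac12\sqrt{\mathbb E\,g(\mathcal S)}$.*

*Proof.* Let $\chi_i$ be the indicator of $i\in\mathcal S$. We claim that $\operatorname{Cov}(\chi_i,\psi)\ge0$ for every nonincreasing function $\psi$ of $\mathcal S\setminus\{i\}$. This is trivial if $\chi_i=1$ almost surely. Otherwise, rethrow every ball in bin $i$, conditioned to avoid $i$. The outcome has the conditional law given $\chi_i=0$, and $\mathcal S\setminus\{i\}$ has only grown. Thus $\mathbb E[\psi|\chi_i=0]\le\mathbb E\psi$, which proves the claim.

Taking $\psi=-\chi_j$ shows that distinct indicators have nonpositive covariance. This gives (a).

For (b), replace $\chi_1,\dots,\chi_N$ by independent copies, one at a time. The $i$-th replacement lowers the mean of $g$ by $\operatorname{Cov}(\chi_i,\psi)$, where $\psi$ is the increment of $g$ due to file $i$, averaged over the indicators already replaced. Since $g$ is submodular, $\psi$ is nonincreasing in the remaining indicators, and the claim applies.

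For (c), assume $u\ge1$ and let $\varphi(n)$ be the mean of $g$ after $n$ balls. The function $\varphi$ is concave and nondecreasing, with $0\le\varphi(n)\le n$. Let $P$ be Poisson with mean $u$. If $P$ balls are thrown with probabilities $p_i$, the bins are occupied independently with probabilities $1-e^{-up_i}\le1-(1-p_i)^u$. Since $g$ is nondecreasing,
$$\mathbb E\,g(\tilde{\mathcal S})\ge\mathbb E\,\varphi(P)\ge\varphi(u)\Big(1-\frac{\mathbb E(u-P)^+}{u}\Big)\ge\varphi(u)-\frac{\varphi(u)}{2\sqrt u}.$$
Here we used $\mathbb E(u-P)^+=\frac12\mathbb E|P-u|\le\frac12\sqrt u$. The bound $\varphi(u)\le u$ completes the proof. ∎

For $\mathcal B\subseteq[K]$ and $\mathcal A\subseteq[N]$, let
$$\rho_{\mathcal B}(\mathcal A)=H(Z_{\mathcal B}|f_{[N]\setminus\mathcal A}),\qquad h(\mathcal B)=H(Z_{\mathcal B})=\rho_{\mathcal B}([N]).$$
Then $\rho_{\mathcal B}(\emptyset)=0$ and

$$H(f_{\mathcal S}|Z_{\mathcal B})=|\mathcal S|+\rho_{\mathcal B}([N]\setminus\mathcal S)-h(\mathcal B).\tag{4}$$

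For $i\notin\mathcal A$, the increment

$$\rho_{\mathcal B}(\mathcal A\cup\{i\})-\rho_{\mathcal B}(\mathcal A)=1-H\big(f_i\,\big|\,Z_{\mathcal B},f_{[N]\setminus(\mathcal A\cup\{i\})}\big)\tag{5}$$

lies in $[0,1]$. It is nonincreasing in $\mathcal A$ and nondecreasing in $\mathcal B$.

For $\xi\in[0,1]^N$, let $\mathcal A$ contain each $i$ independently with probability $\xi_i$. The multilinear extension of $\rho_{\mathcal B}$ is $F_{\mathcal B}(\xi)=\mathbb E\,\rho_{\mathcal B}(\mathcal A)$. We omit the subscript when $\mathcal B=[K]$. Three facts will be used.

**(F1)** By (5), $\partial_iF_{\mathcal B}\ge0$ and $\partial_i\partial_jF_{\mathcal B}\le0$ for all $i,j$.

**(F2)** For $k\notin\mathcal B$, the difference $F_{\mathcal B\cup\{k\}}-F_{\mathcal B}=\mathbb E\,H(Z_k|Z_{\mathcal B},f_{[N]\setminus\mathcal A})$ is nondecreasing in $\xi$ and nonincreasing in $\mathcal B$.

**(F3)** Let $a_i(\xi)=\mathbb E\big[\rho((\mathcal A\cap[i-1])\cup\{i\})-\rho(\mathcal A\cap[i-1])\big]$. Telescoping gives $F(\xi)=\sum_i\xi_ia_i(\xi)$. By (5), $a_i$ is nonincreasing in $\xi$, and $\partial_iF\le a_i\le1$.

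Let $\alpha_k=(1-b_{k,i})_i$ and $\gamma=(1-d_i)_i$, so that $\gamma\le\alpha_k$. Replace $\mathcal D_k$ and $\mathcal D$ in (3) by their versions with independent bins. By (4), the means of the two lower bounds become

$$\Lambda_k=\sum_id_i+F(\gamma)-(F-F_{-k})(\alpha_k)-h(-k),\qquad\Lambda_0=\sum_id_i+F(\gamma)-h([K]).$$

Apply Lemma 1(b) to the positive terms of (3). Apply Lemma 1(c) to the subtracted term, whose mean is at most $\mathbb E\,H(f_{\mathcal D}|Z)\le\mathsf L$. This yields

$$\Lambda_k\le\mathsf L+\tfrac12\sqrt{\mathsf L},\qquad k=0,1,\dots,K.\tag{6}$$

## IV. Optimal Average Backhaul Load

### A. Arbitrary Popularities

In this subsection $k$ ranges over $[K]$. Let $\Lambda$ be the value of the following program in nonnegative variables:

$$\begin{aligned}\Lambda=\min\quad&\sum_id_iv_i+\sum_{k,i}b_{k,i}\,y_{k,i}+\max_k\sum_ib_{k,i}\,x_{k,i}\\ \text{s.t.}\quad&v_i+z_i+\sum_k(x_{k,i}+y_{k,i})=1&&\text{for all }i,\\&\sum_{j\ne k}s_{j,i}\ge z_i&&\text{for all }k,i,\\&\sum_i\big[(1-b_{k,i})\,y_{k,i}+x_{k,i}+s_{k,i}\big]\le M_k&&\text{for all }k.\end{aligned}\tag{7}$$

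It becomes a linear program once the maximum is replaced by an auxiliary variable. We show that $\mathsf L^*$ is close to $\Lambda$.

*Upper bound.* Take an optimal solution, and use $v$ and $z$ as the uncached and shared layers. Give $\mathrm R_k$ the private layers $(x_k,0)$ and $(y_k,r_k)$, where $r_k=\mathbb E\,y_k(\mathcal D_k)$. The last constraint of (7) says that these fit in the cache. With $w=\max_k\mathbb E\,x_k(\mathcal D_k)$, (2) gives
$$L\le v(\mathcal D)+\sum_kr_k+w+\max_k|y_k(\mathcal D_k)-r_k|+\max_k|x_k(\mathcal D_k)-\mathbb E\,x_k(\mathcal D_k)|.$$
The first three terms have total mean $\Lambda$. The mean of each maximum is at most the square root of the sum of the $K$ variances. Lemma 1(a) and the Cauchy–Schwarz inequality give

$$\mathsf L^*\le\Lambda+\sqrt{\textstyle\sum_kr_k}+\sqrt{Kw}\le\Lambda+\sqrt{(K+1)\Lambda}.\tag{8}$$

*Dual prices.* By linear programming duality, there are $\theta_k\ge0$ summing to one and $\lambda_k\ge0$ such that $\Lambda=\sum_i\nu_i-\sum_k\lambda_kM_k$. Here $\nu_i$ is the minimum of
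$$d_iv_i+\sum_k\Big[\big(\lambda_k+(1-\lambda_k)b_{k,i}\big)y_{k,i}+(\lambda_k+\theta_kb_{k,i})\,x_{k,i}+\lambda_ks_{k,i}\Big]$$
under the first two constraints of (7). In particular, $0\le\nu_i\le d_i$ and $\nu_i\le\lambda_k+\min(\theta_k,1-\lambda_k)\,b_{k,i}$.

For a set $\mathcal B$ of at least two relays, choose $z_i=1$ and $s_{k,i}=1/(|\mathcal B|-1)$ for $k\in\mathcal B$. This shows that $(|\mathcal B|-1)\nu_i\le\lambda(\mathcal B)$, which is trivially true for smaller sets as well. We apply it to $\mathcal B=\{k:\lambda_k<\nu_i\}$.

Finally, replace $\lambda_k$ by $\min(\lambda_k,1)$ and then $\theta_k$ by $\min(\theta_k,1-\lambda_k)$, keeping $\nu$ unchanged. Since $\nu_i\le1$, we obtain nonnegative numbers with $\Lambda\le\sum_i\nu_i-\sum_k\lambda_kM_k$ and

$$\begin{gathered}\theta_0:=1-\sum_k\theta_k\ge0,\qquad e_k:=\lambda_k+\theta_k\le1,\\ \nu_i\le\lambda_k+\theta_kb_{k,i},\qquad\sum_k(\nu_i-\lambda_k)^+\le\nu_i.\end{gathered}\tag{9}$$

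One may read $\lambda_k$ as the price of memory at $\mathrm R_k$ and $\nu_i$ as the cost of serving file $i$. The lower bound rests on the following inequality.

**Proposition 1.** *If nonnegative numbers $\theta_k,\lambda_k,\nu_i$ satisfy (9), then every placement satisfies*
$$Q:=\theta_0h([K])+\sum_k\theta_k\big[(F-F_{-k})(\alpha_k)+h(-k)\big]-\sum_k\lambda_kh(\{k\})\ \le\ \sum_i(1-\nu_i)\,a_i(\gamma).$$

The difficulty is that the vectors $\alpha_k$ need not be comparable, so the conditional entropies in $Q$ do not telescope. We construct one path per relay, ending above $\alpha_k$, in such a way that the paths are ordered at every common time.

*Proof.* Number the relays so that $\lambda_1\le\dots\le\lambda_K$. Let $a=\sum_ia_i(\gamma)$ and $\bar\nu=\max_i\nu_i$. By (9), $\bar\nu\le e_k$ for all $k$. By (F3), $h([K])\le a$.

*Step 1: the paths.* For $t\ge\lambda$, define $\xi(\lambda,t)\in[0,1]^N$ by
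$$\xi_i(\lambda,t)=\begin{cases}1,&\nu_i\le\lambda,\\ (t-\nu_i)/(t-\lambda),&\lambda<\nu_i<t,\\ 0,&\text{otherwise.}\end{cases}$$
This vector is nondecreasing in $\lambda$ and in $t$, and

$$(t-\lambda)\,\xi_i(\lambda,t)=\big(t-\max(\lambda,\nu_i)\big)^+.\tag{10}$$

By (9), $\xi(\lambda_k,e_k)\ge\alpha_k\ge\gamma$. Define
$$G_{k,\mathcal B}(t)=(t-\lambda_k)\,F_{\mathcal B}(\xi(\lambda_k,t)),\qquad\Psi_{\mathcal B,t}(\xi)=F_{\mathcal B}(\xi)+\sum_{i:\,\nu_i<t}(1-\xi_i)\,\partial_iF_{\mathcal B}(\xi),$$
and write $G_k=G_{k,[K]}$. The function $G_{k,\mathcal B}$ is continuous and piecewise smooth, and it vanishes at $\lambda_k$. By (10), $(t-\lambda)\,\partial_t\xi_i$ equals $1-\xi_i$ if $\nu_i<t$ and $0$ if $\nu_i>t$. Hence, outside finitely many points,

$$G_{k,\mathcal B}'(t)=\Psi_{\mathcal B,t}(\xi(\lambda_k,t)).\tag{11}$$

By (F1), $\Psi_{\mathcal B,t}\ge0$. Moreover, for every $j$ with $\nu_j<t$,

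$$\partial_j\Psi_{\mathcal B,t}=\sum_{i:\,\nu_i<t}(1-\xi_i)\,\partial_i\partial_jF_{\mathcal B}\le0.\tag{12}$$

If $t>\bar\nu$, this holds for all $j$. Comparing $\xi$ with the all-ones vector and with $\gamma$, and using (F3), we get for $t>\bar\nu$

$$\Psi_{\mathcal B,t}(\xi)\ge h(\mathcal B)\ \text{ for all }\xi,\qquad\Psi_{[K],t}(\xi)\le a\ \text{ for all }\xi\ge\gamma.\tag{13}$$

*Step 2: a common stopping time.* Let $m_k(t)=\min\{\theta_k,(t-\lambda_k)^+\}$. Let $\tau$ be the largest number in $[0,1]$ such that $\sum_km_k(t)\le t$ for all $t\in[0,\tau]$. Clearly $\tau\ge\lambda_1$. The convex function $\sum_k(t-\lambda_k)^+-t$ vanishes at $0$ and is nonpositive at $\bar\nu$ by (9). Thus $\tau\ge\bar\nu$.

Put $m_k=m_k(\tau)$ and
$$t_k=\lambda_k+m_k=\max\{\lambda_k,\min(\tau,e_k)\}.$$
If $\tau<1$, then $\sum_km_k=\tau$ by continuity. If $\tau=1$, then $m_k=\theta_k$ for all $k$. In both cases

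$$\delta:=\theta_0-\Big(\tau-\sum_km_k\Big)=1-\tau-\sum_k(e_k-t_k)\ \ge0.\tag{14}$$

*Step 3: the paths after $\tau$.* By (F2), $\theta_k(F-F_{-k})(\alpha_k)\le G_k(e_k)-G_{k,-k}(e_k)$. If $t_k<e_k$, then $t_k\ge\tau\ge\bar\nu$. Therefore (11) and (13) give $G_{k,-k}(e_k)\ge G_{k,-k}(t_k)+(e_k-t_k)h(-k)$. Writing $\Delta_k=G_k(t_k)-G_{k,-k}(t_k)$, we obtain

$$\theta_k(F-F_{-k})(\alpha_k)+(\theta_k-m_k)\,h(-k)\le G_k(e_k)-G_k(t_k)+\Delta_k.\tag{15}$$

Let $\xi=\xi(\lambda_k,t_k)$ and $\xi'=\xi(\lambda_k,e_k)$. Since $\xi\le\xi'$, (F3) gives $F(\xi)\ge\sum_i\xi_ia_i(\xi')$. By (10), $0\le\theta_k\xi'_i-m_k\xi_i\le e_k-t_k$. As $\xi'\ge\gamma$, it follows that

$$G_k(e_k)-G_k(t_k)\le\sum_i(\theta_k\xi'_i-m_k\xi_i)\,a_i(\xi')\le(e_k-t_k)\,a.\tag{16}$$

*Step 4: the paths before $\tau$.* Let $\mathcal C(t)=\{j:e_j<t\}$ and $\mathcal B_k(t)=\mathcal C(t)\cup\{k+1,\dots,K\}$. For $t<\tau$, call relay $k$ *active* if $\lambda_k<t<e_k$. Thus $k$ is active exactly on $(\lambda_k,t_k)$.

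On this interval, $\mathcal B_k(t)$ grows with $t$ and does not contain $k$. By (F2), the function $G_{k,\mathcal B_k(t)\cup\{k\}}(t)-G_{k,\mathcal B_k(t)}(t)$ has only downward jumps. It starts at $0$ and, again by (F2), ends at a value of at least $\Delta_k$. Hence, by (11),

$$\Delta_k\le\int_{\lambda_k}^{t_k}\big(\Psi_{\mathcal B_k(t)\cup\{k\},t}-\Psi_{\mathcal B_k(t),t}\big)(\xi(\lambda_k,t))\,dt.\tag{17}$$

Fix $t\in(0,\tau)$ different from all $\lambda_j$, $e_j$ and $\nu_i$. Let $\sigma(t)$ be the sum of the integrands in (17) over the active relays $k_1<\dots<k_n$. Suppose that $n\ge1$. Every inactive relay $j<k_n$ has $\lambda_j<t$, so it belongs to $\mathcal C(t)$. Therefore
$$\mathcal B_{k_1}(t)\cup\{k_1\}=[K],\qquad\mathcal B_{k_{l+1}}(t)\cup\{k_{l+1}\}=\mathcal B_{k_l}(t).$$
The points $\xi(\lambda_{k_l},t)$ are nondecreasing in $l$, and they vanish outside $\{i:\nu_i<t\}$. By (12), the term subtracted for $k_l$ is at least the term added for $k_{l+1}$. The term subtracted for $k_n$ is at least $h(\mathcal C(t))$. This is trivial if $\mathcal C(t)$ is empty; otherwise $t>\bar\nu$ and (13) applies. Thus
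$$\sigma(t)+h(\mathcal C(t))\le\Psi_{[K],t}(\xi(\lambda_{k_1},t)).$$

Recall that $t_1=\min(\tau,e_1)$. There are three ranges of $t$.

- For $t<\lambda_1$, we have $\sigma(t)+h(\mathcal C(t))=0$.
- For $\lambda_1<t<t_1$, we have $k_1=1$, so $\sigma(t)+h(\mathcal C(t))\le G_1'(t)$.
- For $t_1<t<\tau$, we have $t>e_1\ge\bar\nu$. If some relay is active, then $\xi(\lambda_{k_1},t)\ge\xi(\lambda_1,e_1)\ge\gamma$, and (13) gives $\sigma(t)+h(\mathcal C(t))\le a$. If none is active, the same bound follows from $h([K])\le a$.

Integration yields

$$\sum_k\Delta_k+\int_0^\tau h(\mathcal C(t))\,dt\le G_1(t_1)+(\tau-t_1)\,a.\tag{18}$$

*Step 5: the memory terms.* Let $\prec$ be a total order of the relays by nondecreasing $e_j$. Put $g_j=H(Z_j|Z_{\{k:\,k\prec j\}})$, so that $0\le g_j\le h(\{j\})$ and $\sum_jg_j=h([K])$. Subadditivity gives
$$h(-k)\le\sum_{j\prec k}g_j+\sum_{j\succ k}h(\{j\})=h([K])-g_k+\sum_{j\succ k}\big(h(\{j\})-g_j\big).$$
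For $k\preceq j$ we have $m_k=m_k(\min(\tau,e_j))$. The definition of $\tau$ then gives $\sum_{k\preceq j}m_k\le\min(\tau,e_j)\le\lambda_j+m_j$, that is, $\sum_{k\prec j}m_k\le\lambda_j$. Multiply the last display by $m_k$ and sum over $k$. We find

$$\begin{aligned}\sum_km_kh(-k)&+\Big(\tau-\sum_km_k\Big)h([K])-\sum_k\lambda_kh(\{k\})\\&\le\sum_j(\tau-t_j)\,g_j\le\sum_j(\tau-e_j)^+g_j=\int_0^\tau h(\mathcal C(t))\,dt.\end{aligned}\tag{19}$$

*Step 6: summation.* The quantity $Q$ is the sum of the left sides of (15) over $k$, the left side of (19), and $\delta h([K])$. Use (18), then (16) for $k\ge2$, and then (14):
$$Q\le G_1(e_1)+\Big[\tau-t_1+\sum_{k\ge2}(e_k-t_k)+\delta\Big]a=G_1(e_1)+(1-e_1)\,a.$$
By (F3), (10) and $\xi(\lambda_1,e_1)\ge\gamma$, we have $G_1(e_1)\le\sum_i(e_1-\nu_i)a_i(\gamma)$. The proposition follows. ∎

*Lower bound.* Average (6) with the weights $\theta_0,\dots,\theta_K$, and use $h(\{k\})\le M_k$. Proposition 1 gives
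$$\mathsf L+\tfrac12\sqrt{\mathsf L}+\sum_k\lambda_kM_k\ \ge\ \sum_id_i+F(\gamma)-Q\ \ge\ \sum_i\big[d_i-(d_i-\nu_i)\,a_i(\gamma)\big]\ \ge\ \sum_i\nu_i.$$
The last step uses $\nu_i\le d_i$ and $a_i\le1$. Thus $\mathsf L+\frac12\sqrt{\mathsf L}\ge\Lambda$ for every scheme. Whether or not $\mathsf L\le\Lambda$, this implies $\mathsf L\ge\Lambda-\frac12\sqrt\Lambda$. Together with (8), we have proved the main result.

**Theorem 1.** *Let each user be connected to at least $K-1$ of $K\ge2$ relays. Let the requests be independent, and identically distributed within each zone. For all $N$, all cache sizes, all numbers of users and all zone popularities, the optimal load over all schemes and the value $\Lambda$ of (7) satisfy*
$$\Lambda-\tfrac12\sqrt\Lambda\ \le\ \mathsf L^*\ \le\ \Lambda+\sqrt{(K+1)\Lambda}.$$

### B. Two Relays and Equiprobable Files

Let now $K=2$ and $p_{k,i}=1/N$ in all zones. We remove the square-root terms by using layers with all integer deficits.

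For $t=0,\dots,N$, give $\mathrm R_k$ a private layer whose segments all have size $x_{k,t}$ and whose deficit is $(N-t)x_{k,t}$. Store a further fraction $z$ of each file at both relays. By (2), $\mathsf L^*$ is at most

$$\begin{aligned}\min_{x,z\ge0}\quad&\mathbb E\Big[\sum_{k,t}x_{k,t}\min(J,N-t)+\max_{k\in\{1,2\}}\sum_tx_{k,t}\,(J_k+t-N)^+\Big]\\ \text{s.t.}\quad&z+\sum_{k,t}x_{k,t}=1,\qquad Nz+\sum_tt\,x_{k,t}\le M_k\quad(k=1,2).\end{aligned}\tag{20}$$

This is a finite linear program, since the expectation is over the occupancy numbers $\omega=(J_1,J_2,J)$. We show that no scheme does better.

By duality, there are prices $\lambda_1,\lambda_2\ge0$ and weights $\theta_1(\omega),\theta_2(\omega)\ge0$ summing to one with the following property. Define
$$R_k(t)=\mathbb E\big[\theta_k(\omega)(J_k+t-N)^+\big],$$
$$V(t)=\mathbb E\min(J,N-t)+R_1(t)+R_2(t),\qquad W_k(t)=\lambda_kt-R_{3-k}(t).$$
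Then the value of (20) is $\nu-\lambda_1M_1-\lambda_2M_2$, where

$$\nu=\min\Big\{\min_{k,t}\big[V(t)+W_k(t)\big],\ V(N)+W_1(N)+W_2(N)\Big\}.\tag{21}$$

The entries of (21) are the Lagrangian costs of the variables $x_{k,t}$ and $z$.

Each $W_k$ is concave with $W_k(0)=0$. The function $V$ is nonincreasing. Indeed, $J_k\le J$, so
$$\min(J,N-t)+(J_k+t-N)^+=J_k+\min(J,N-t)-\min(J_k,N-t)$$
is nonincreasing in $t$.

Now take any scheme. Let $\bar\rho_{\mathcal B}(s)$ be the average of $\rho_{\mathcal B}(\mathcal A)$ over the sets $\mathcal A$ of size $s$. By (5), its increments lie in $[0,1]$ and are nonincreasing, as in Han's inequalities [21]. They are therefore the tail probabilities $\Pr\{\Theta_{\mathcal B}\ge s\}$ of a random variable $\Theta_{\mathcal B}\in\{0,\dots,N\}$, and
$$\bar\rho_{\mathcal B}(s)=\mathbb E\min(\Theta_{\mathcal B},s).$$
Write $\Theta_1,\Theta_2,\Theta$ for $\mathcal B=\{1\},\{2\},\{1,2\}$, and take them independent of $\omega$. Then $\mathbb E\,\Theta_k=H(Z_k)\le M_k$. Subadditivity of entropy gives

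$$\mathbb E\min(\Theta,s)\le\mathbb E\min(\Theta_1,s)+\mathbb E\min(\Theta_2,s),\qquad s\in[N].\tag{22}$$

By (4), the average of $H(f_{\mathcal S}|Z_{\mathcal B})$ over the sets $\mathcal S$ of size $s$ is
$$s-\mathbb E(s+\Theta_{\mathcal B}-N)^+=\mathbb E\min(s,N-\Theta_{\mathcal B}).$$
Given $\omega$, each of $\mathcal D_1,\mathcal D_2,\mathcal D$ is uniform among the sets of its size. Weighting the first inequality of (3) by $\theta_k(\omega)$ and averaging, we obtain

$$\mathsf L+\lambda_1M_1+\lambda_2M_2\ge\mathbb E\,V(\Theta)+\mathbb E\,W_1(\Theta_1)+\mathbb E\,W_2(\Theta_2).\tag{23}$$

It remains to show that the right side is at least $\nu$.

Suppose first that some $W_k(N)$ is negative, say $W_1(N)<0$. Concavity gives $W_k(t)\ge\min\{0,W_k(N)\}$. The right side of (23) is then at least $V(N)+W_1(N)+\min\{0,W_2(N)\}$, which is one of the entries of (21).

Otherwise, let $W(t)=\min\{W_1(t),W_2(t),W_1(N),W_2(N)\}$. This function is concave, vanishes at $0$, and is maximal at $N$. Hence it is nondecreasing, and it is a nonnegative combination of the functions $\min(t,s)$, $s\in[N]$. By (22),
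$$\mathbb E\,W_1(\Theta_1)+\mathbb E\,W_2(\Theta_2)\ge\mathbb E\,W(\Theta_1)+\mathbb E\,W(\Theta_2)\ge\mathbb E\,W(\Theta).$$
Finally, $V(t)+W(t)\ge\nu$ for all $t$, by (21) and $V(t)\ge V(N)$. This proves the following.

**Theorem 2.** *For two relays and equiprobable files, the optimal load over all schemes equals the value of (20), for all $N$, $M_1$, $M_2$, $u_0$, $u_1$ and $u_2$.*

The proof uses only that the law of $(\mathcal D_0,\mathcal D_1,\mathcal D_2)$ is invariant under permutations of the files. The theorem therefore also holds for dependent requests with this invariance.

## V. Results

We first decide when the ECC scheme of [1] is optimal.

**Corollary 1.** *Let $K=2$, let the files be equiprobable, and let $u_1=u_2$ and $M_1=M_2=M\le N$. Define*
$$\ell(r)=\mathbb E\big[\min(J,r)+\tfrac12(J_{\max}-r)^+\big].$$
*As a function of $M$, $\mathsf L^*$ is the lower convex envelope of $(N,0)$ and the points $\big(\frac{N-r}2,\ell(r)\big)$, $r=0,\dots,N$.*

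*ECC is optimal for all $M\ge N/2$. For any $0<M<N/2$, it is optimal if and only if*

$$\ell(r)\ge\tfrac rN\,\ell(N)+\big(1-\tfrac rN\big)\,\ell(0)\qquad\text{for }r=0,\dots,N.\tag{24}$$

*Condition (24) holds whenever $3u_1+2u_0\le N$.*

*Proof.* The program (20) is convex and symmetric in the two relays, so we may take $x_{1,t}=x_{2,t}$. This gives the envelope, with $r=N-t$.

By (1), $\mathsf L^{\rm ECC}$ is the broken line through $(0,\ell(N))$, $(N/2,\ell(0))$ and $(N,0)$. We have
$$\ell(r)\ge\tfrac12\mathbb E\big[J_{\max}+\min(J_{\max},r)\big]\ge(1+r/N)\,\ell(0).$$
Thus no point lies below the line through the last two corners, and ECC is optimal for $M\ge N/2$.

The point $(N,0)$ does not lie below the line through the first two corners, because $\ell(N)\ge2\ell(0)$. Condition (24) says that no other point does. If one does, the envelope lies strictly below that line on all of $(0,N/2)$.

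Finally, check (24) for a fixed outcome of $(J,J_{\max})$. The left side is piecewise linear in $r$, and the inequality is clear at $r=0$, $J$ and $N$. At $r=J_{\max}$ it holds if $2J-J_{\max}\le N$. Since $J\le2J_{\max}+u_0$, we have $2J-J_{\max}\le3u_1+2u_0$. ∎

Next we measure the benefit of coding across files in the general model. Call a placement *file-wise* if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,i}$ is a function of $f_i$ alone. Uncoded placements and both schemes of [1] are file-wise. Let $\mathsf L^\circ$ be the optimal load under this restriction, and let $\Lambda^\circ$ be the value of (7) with all $y_{k,i}=0$.

**Corollary 2.** *Under the assumptions of Theorem 1,*
$$\Lambda^\circ\le\mathsf L^\circ\le\Lambda^\circ+\sqrt{(K+1)\Lambda^\circ}\qquad\text{and}\qquad\Lambda\le\Lambda^\circ\le2\Lambda.$$
*The constant $2$ cannot be reduced, even for $K=2$.*

*Proof.* The upper bound on $\mathsf L^\circ$ is proved as (8). For the lower bound, take a file-wise placement and set
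$$v_i=H(f_i|Z),\qquad x_{k,i}=H(Z_{k,i}|Z_{-k,i}),\qquad s_{k,i}=H(Z_{k,i})-x_{k,i},\qquad z_i=1-v_i-\sum_kx_{k,i}.$$
The chain rule gives $z_i\ge0$, and subadditivity gives $\sum_{j\ne k}s_{j,i}\ge z_i$. So this point is feasible in (7). The mean of (3) reads $\mathsf L\ge\sum_i(d_iv_i+b_{k,i}x_{k,i})$ for each $k$, whence $\mathsf L\ge\Lambda^\circ$.

Given a feasible point of (7), move $(1-b_{k,i})y_{k,i}$ into $x_{k,i}$ and $b_{k,i}y_{k,i}$ into $v_i$. The memory use is unchanged, and the objective grows by at most $\sum_{k,i}b_{k,i}y_{k,i}$. Hence $\Lambda^\circ\le2\Lambda$.

For sharpness, take $K=2$, equiprobable files, $u_1=1$, $M_1=N-1$ and $M_2=0$. Then $\Lambda\le1$, while $\Lambda^\circ\ge d_1+(N-1)/N$. The latter tends to $2$ as $N$ and $u_0/N$ grow. ∎

For symmetric relays, (7) reduces to a one-dimensional problem. It shows which cache sizes call for parities across files.

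**Corollary 3.** *Let all users share a popularity $p$ with $0<p_i<1$. Let $u_1=\dots=u_K\ge1$ and $M_k=M$ for all $k$. Write $b_i=b_{1,i}$ and $u=u_0+Ku_1$. Then*

$$\Lambda=\max_{\lambda\ge0}\Big[\sum_i\min\Big\{d_i,\ \lambda+b_i\min\big(\tfrac1K,1-\lambda\big),\ \tfrac{K\lambda}{K-1}\Big\}-K\lambda M\Big].\tag{25}$$

*Let $N_0$ be the number of files with $(1-p_i)^{u-u_1}<1/K$. Then $\Lambda<\Lambda^\circ$ if and only if $0<M<N_0/K$.*

*Proof.* The dual function is concave and symmetric, so we may take $\theta_k=1/K$ and $\lambda_k=\lambda$. This gives (25). Call its objective $\phi$. The corresponding objective $\phi^\circ$ for $\Lambda^\circ$ has $1/K$ in place of $\min(1/K,1-\lambda)$.

We have $\phi\le\phi^\circ$, with equality for $\lambda\le\lambda_0:=1-1/K$. For $\lambda\ge\lambda_0$, the third entry of the minimum is redundant. The right derivative of $\phi^\circ$ at $\lambda_0$ is $N_0-KM$. If $M\ge N_0/K$, then $\phi^\circ$ has a maximizer in $[0,\lambda_0]$, so $\Lambda=\Lambda^\circ$. For $M=0$, both values equal $\sum_id_i$.

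Suppose that $0<M<N_0/K$ and $\Lambda=\Lambda^\circ$. A maximizer $\lambda$ of $\phi$ then also maximizes $\phi^\circ$, so $\lambda>\lambda_0$. The equality $\phi(\lambda)=\phi^\circ(\lambda)$ forces $d_i<\lambda+b_i/K$ for every $i$. But then $\phi^\circ$ has slope $-KM<0$ around $\lambda$, a contradiction. ∎

As an illustration, take the user split of [1], with $40\%$ of the users at each relay and $20\%$ at both, and $N=100$. For equiprobable files, $N_0$ jumps from $0$ to $100$ at $u=115$, just beyond the largest population plotted there. For a Zipf law with exponent $0.8$ and $u=100$, we already have $N_0=19$.

The gain can be large when many users see both relays. Take $K=2$, equiprobable files, $u_1=u_2=0.1N$, $u_0=3N$ and $M=e^{-0.1}N/2$. As $N\to\infty$, (1), (25) and Theorem 1 give
$$\mathsf L^{\rm MDS}/N\to0.173,\qquad\mathsf L^{\rm ECC}/N\to0.134,\qquad\mathsf L^*/N\to0.095,$$
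to three decimals.

## VI. Conclusions

When each user misses at most one relay, a linear program gives the optimal average backhaul load for arbitrary zone popularities, up to a square-root term. Three ways of storing a segment suffice to reach it: uncoded at one relay, MDS coded across relays, or within MDS parities across files at one relay. No other code, linear or not, improves the leading term. For two relays and equiprobable files, the optimum was determined exactly.

Two questions are not settled here: the exact finite-size optimum for many users with unequal popularities, and the case of users that miss two or more relays.

## References

[1] E. Recayte, "Coded caching at the edge of satellite networks," arXiv:2205.06495, 2022.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

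[3] V. Bioglio, F. Gabry, and I. Land, "Optimizing MDS codes for caching at the edge," in *Proc. IEEE GLOBECOM*, 2015.

[4] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[5] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, 2018.

[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563, 2017.

[7] D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang, and D. Gündüz, "Coded caching with heterogeneous cache sizes and link qualities: The two-user case," arXiv:1802.02706, 2018.

[8] C.-H. Chang, B. Peleato, and C.-C. Wang, "Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case," *IEEE Trans. Inf. Theory*, 2022.

[9] Y. Deng and M. Dong, "Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands," arXiv:2103.09925, 2021.

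[10] S. Sahraei, P. Quinton, and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964, 2018.

[11] E. Parrinello, A. Ünsal, and P. Elia, "Coded caching with shared caches: Fundamental limits with uncoded prefetching," arXiv:1809.09422, 2018.

[12] K. S. Reddy and N. Karamchandani, "Rate-memory trade-off for multi-access coded caching with uncoded placement," arXiv:1909.01756, 2019.

[13] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, 2018.

[14] M. Ji, A. Tulino, J. Llorca, and G. Caire, "Caching-aided coded multicasting with multiple random requests," arXiv:1511.07542, 2015.

[15] A. Sengupta and R. Tandon, "Improved approximation of storage-rate tradeoff for caching with multiple demands," *IEEE Trans. Commun.*, 2017.

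[16] H. Xu, C. Gong, and X. Wang, "Efficient file delivery for coded prefetching in shared cache networks with multiple requests per user," arXiv:1803.09408, 2018.

[17] C.-Y. Wang, S. H. Lim, and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553, 2015.

[18] H. Sun and S. A. Jafar, "On the capacity of computation broadcast," *IEEE Trans. Inf. Theory*, 2020.

[19] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, 1998.

[20] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[21] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, 1978.
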